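# When Generic or Convex Constraints Can Be Eliminated by a Polynomial Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract**

An optimization problem over a region $\mathcal D\subset\mathbb R^n$ becomes unconstrained, for all objective functions at once, if $\mathcal D$ is the image of a Euclidean space under a polynomial map. Gamboa asked in 1990 which semialgebraic sets are such images. The question is answered here for the sets with nonempty interior which, outside a ball, are described by polynomials with transversal leading forms, as happens for generic constraints. Such a set is a polynomial image if and only if it is connected by analytic paths and its set of points at infinity is nonempty and connected. The question is also answered for all convex semialgebraic sets and for their complements. Moreover, every polynomial image of dimension $d$ is shown to be a polynomial image of $\mathbb R^{d+1}$. The main tool is a polynomial exact penalty. No bound on the degree of the maps is given.

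## I. INTRODUCTION

Many methods of global optimization, including sum-of-squares (SOS) techniques, are simplest when the variables are free. The regions met in control, however, are cut out by inequalities and are often unbounded:

- The common Lyapunov matrices of a family of linear systems form a convex cone with a curved boundary.
- The positions available to a vehicle among bounded obstacles form the complement of a bounded set.
- A bilinear specification such as $x_1x_2\ge2$ defines a region on which an infimum may be unattained.

Lavaei, Sojoudi and Aghdam [1] remove rational inequalities by introducing slack variables and an exact penalty. Their penalty has poles even when the data are polynomial. It also depends on the objective, through a lower bound which has to be found beforehand.

The present paper asks when the constraints can be removed without these restrictions. A set $\mathcal D\subset\mathbb R^n$ is called a *polynomial image* if $\mathcal D=P(\mathbb R^N)$ for some $N$ and some polynomial map $P$. In that case

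$$\inf_{x\in\mathcal D}f(x)=\inf_{y\in\mathbb R^N}f(P(y))\tag{1}$$

for every objective $f$, whether the infimum is attained, unattained or $-\infty$. A polynomial objective remains polynomial. The following results are proved for a nonempty semialgebraic set $\mathcal D$.

1. Let $\mathcal D$ have nonempty interior and be transversal at infinity (Definition 1). Then $\mathcal D$ is a polynomial image if and only if it is connected by analytic paths and its set of points at infinity is nonempty and connected (Theorem 7). For generic rational inequalities, ordinary connectedness can replace the first condition (Corollary 1).
2. If $\mathcal D$ is convex, it is a polynomial image if and only if every linear function bounded on $\mathcal D$ is constant on $\mathcal D$ (Theorem 5).
3. If the complement of $\mathcal D$ is convex, $\mathcal D$ is a polynomial image if and only if it is connected (Theorem 6).
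4. Whenever $\mathcal D$ is a polynomial image, $N=\dim\mathcal D+1$ suffices (Theorem 4).

Section II reviews earlier work. The penalty is constructed in Section III, and the three classes of regions are treated in Section IV. Examples and conclusions follow in Sections V and VI.

## II. PRELIMINARIES

The interior of $\mathcal D$ is denoted by $\Omega$, and the distance from $x$ to $\mathbb R^n\setminus\Omega$ by $\delta(x)$. The set $\mathcal D_\infty\subset\mathbb{RP}^{n-1}$ of *points at infinity* consists of the limits of the lines $\mathbb Rx$, as $x\in\mathcal D$ and $\|x\|\to\infty$. The set $\mathcal D$ is *connected by analytic paths* if any two of its points are joined by a real analytic path $[0,1]\to\mathcal D$.

The problem of describing polynomial images was posed by Gamboa [2], and the application (1) is a standard motivation for it; see, e.g., [6]. Even the open quadrant required a substantial argument [3]. The work [4] settles the one-dimensional case. Unbounded convex polyhedra are treated in [5], and complements of convex polyhedra in [6], [7]. These constructions often achieve $N=n$, but they depend on the boundary being piecewise linear.

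The work [8] shows that a semialgebraic set is an image of a Euclidean space under a Nash (analytic and semialgebraic) map if and only if it is connected by analytic paths. A Nash substitution does not keep the objective polynomial. Images of a closed ball are studied in [9], [10] by means of polynomial paths with prescribed derivatives, a device which is also used below. With a compact source, however, the difficulty at infinity does not arise. That difficulty is expressed by the following necessary condition of Fernando and Ueno.

**Theorem 1 [11]:** If $\mathcal D$ is the image of a Euclidean space under a nonconstant polynomial map, then $\mathcal D_\infty$ is nonempty and connected.

The main result of this paper is a converse to Theorem 1, for sets with nonempty interior which are transversal at infinity and connected by analytic paths. Its proof uses a theorem of Pawłucki and Pleśniak.

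**Theorem 2 [12, Section 6]:** Let $E\subset\mathbb R^n$ be bounded, open and semialgebraic. There exist $M>0$ and positive integers $d,\kappa'$ with the following property. Every $x\in\overline E$ equals $\psi(0)$ for a polynomial curve $\psi$ of degree at most $d$ satisfying $\operatorname{dist}(\psi(s),\mathbb R^n\setminus E)\ge Ms^{\kappa'}$ on $[0,1]$.

Standard facts on semialgebraic sets are taken from [13]. In particular, a continuous semialgebraic function $\varphi$ on a closed semialgebraic set satisfies

$$|\varphi(z)|\le C(1+\|z\|^2)^a\tag{2}$$

for some $C>0$ and some positive integer $a$ [13, Proposition 2.6.2].

## III. A POLYNOMIAL EXACT PENALTY

### A. The penalty and a criterion

Inequalities are first turned into equations by slack variables, as in [1], [14]. The penalty is then used as the *time* travelled along a curve, instead of being added to the objective.

**Lemma 1:** Let $U\subset\mathbb R^p$ be nonempty and semialgebraic. Let $W\subset\mathbb R^p\times\mathbb R$ be an open semialgebraic set containing $U\times(0,\infty)$ and $\{(c,t):t\ge\theta(c)\}$, where $\theta$ is a polynomial. Then there is a polynomial map $\Psi$ with

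$$U\times\{0\}\subset\Psi(\mathbb R^N)\subset(U\times\{0\})\cup W.$$

*Proof:* Write $U$ as a finite union of sets given by equations and strict inequalities, and replace each inequality $q>0$ by $\mu^2q=1$. By induction on the dimension, each resulting algebraic set is a finite union of real loci of smooth affine varieties. Embed the disjoint union of all these varieties in an affine space with coordinates $z$, and let $I\subset\mathbb R[z]$ be its ideal. Let $F$ be the sum of the squares of a set of generators of $I$. There is then a polynomial map $\pi$ with $\pi(\{F=0\})=U$.

The set $\{(z,t,1/t):t>0,\ (\pi(z),t)\notin W\}$ is closed, and $F(z)>0$ on it. Apply (2) to $1/F$, multiply by $t^{2a}$, and use $0<t<\theta(\pi(z))$. This gives a polynomial $B\ge0$ such that

$$t>0,\quad(\pi(z),t)\notin W\quad\Longrightarrow\quad t^{2a}\le B(z)F(z).\tag{3}$$

By the infinitesimal lifting property of smooth algebras [15, §17], the identity of $\mathbb R[z]/I$ lifts to a homomorphism $\mathbb R[z]/I\to\mathbb R[z]/I^{2a}$. In other words, there is a polynomial map $Z$ with $Z(z)\equiv z$ modulo $I$ and $q\circ Z\in I^{2a}$ for all $q\in I$. Hence $F\circ Z\in I^{4a}$. Each generator is bounded in absolute value by $F^{1/2}$, so $F\circ Z\le B_1F^{2a}$ for a polynomial $B_1\ge0$. Define

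$$\Psi(z)=\big(\pi(Z(z)),\,t(z)\big),\qquad t(z)=\big(1+B(Z(z))B_1(z)\big)F(z).$$

If $F(z)=0$, then $\Psi(z)=(\pi(z),0)$. Otherwise $t(z)>0$ and $t(z)^{2a}>B(Z(z))F(Z(z))$, so $\Psi(z)\in W$ by (3). ∎

**Theorem 3:** Let $\mathcal D$ be nonempty and semialgebraic. Let $\Gamma:\mathbb R^p\times\mathbb R\to\mathbb R^n$ be a polynomial map such that:

(A) for some polynomial $\theta$, one has $\Gamma(c,t)\in\mathcal D$ whenever $t\ge\theta(c)$;

(B) every $x\in\mathcal D$ equals $\Gamma(c,0)$ for some $c$ such that $\{c\}\times(0,\infty)$ lies in the interior $W$ of $\Gamma^{-1}(\mathcal D)$.

Then $\mathcal D$ is a polynomial image.

*Proof:* Apply Lemma 1, with $\theta+1$ in place of $\theta$, to the semialgebraic set
$$U=\{c:\Gamma(c,0)\in\mathcal D,\ \{c\}\times(0,\infty)\subset W\}.$$
The image of $\Gamma\circ\Psi$ is $\mathcal D$. ∎

By (2), it suffices to verify (A) with a continuous semialgebraic $\theta$.

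### B. The number of free variables

**Theorem 4:** A polynomial image of dimension $d$ is a polynomial image of $\mathbb R^{d+1}$.

*Proof:* Let $\mathcal D=P(\mathbb R^N)$. The Zariski closure $X$ of a semialgebraic section of $P$ has dimension $d$, and $P(X)=\mathcal D$. It therefore suffices to show that every real algebraic set $X$ of dimension at most $d$ is contained in the image of a polynomial map $Q$ defined on $\mathbb R^{d+1}$. For $d=0$ this is Lagrange interpolation. Proceed by induction, and assume $\dim X=d\ge1$.

Let $X_d$ be the union of the $d$-dimensional components. Choose linear functions $y=(y_1,\dots,y_d)$ which are algebraically independent on each of them. The algebra $\mathbb R[X_d]\otimes_{\mathbb R[y]}\mathbb R(y)$ is a product of finite separable extensions of $\mathbb R(y)$, so it is generated by one element $t\in\mathbb R[X_d]$. Thus there are nonzero polynomials $H,\Delta$ and a polynomial map $R$ with

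$$H(y,t)=0,\qquad\Delta(y)\,x=R(y,t)\qquad\text{on }X_d.$$

Shift $t$ by a constant so that $H_0(y):=H(y,0)\not\equiv0$, and multiply both $\Delta$ and $R$ by $y_1$. Let $X'$ be the union of the lower-dimensional components and of $X_d\cap\{\Delta H_0=0\}$. By induction, $X'\subset Q'(\mathbb R^d)$ for a polynomial map $Q'$.

The substitution $t=H_0\Delta\mu$ gives $H=H_0(1-\Delta A)$ for a polynomial $A(y,\mu)$. Set

$$Q(y,\mu)=A\,R(y,H_0\Delta\mu)+(1-\Delta A)\,Q'(y_2,\dots,y_d,\mu).$$

A point $x\in X\setminus X'$ determines real $y,\mu$ with $\Delta A=1$, and there $Q=x$. On the hyperplane $y_1=0$ one has $Q=Q'$. Hence the image of $Q$ contains $X$. ∎

## IV. REGIONS WHICH ARE POLYNOMIAL IMAGES

### A. A convex region

**Theorem 5:** A nonempty convex semialgebraic set $\mathcal D$ is a polynomial image if and only if every linear function bounded on $\mathcal D$ is constant on $\mathcal D$.

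*Proof:* Necessity holds because a bounded polynomial on $\mathbb R^N$ is constant. For sufficiency, work in the affine hull of $\mathcal D$, so that $\mathcal D\subset\overline\Omega$. By Theorem 3, it is enough to prove the following claim.

*Let $\Omega\subset\mathbb R^n$ be nonempty, open, convex and semialgebraic, with no nonzero bounded linear function. There are a polynomial map $\Gamma(x,v,c,t)\equiv x+tv \pmod{t^2}$ and a polynomial $\theta(x,v,c)$ such that $\Gamma\in\Omega$ for $t\ge\theta$. Moreover, if $x\in\overline\Omega$ and $x+v\in\Omega$, some $c$ gives $\Gamma\in\Omega$ for all $t>0$.*

The case $n=0$ is trivial. For $n\ge1$, the set $\Omega$ is unbounded, and so it has a recession direction. Take this as the last coordinate direction. The projection $\Omega'\subset\mathbb R^{n-1}$ satisfies the same hypotheses. Let $\Gamma',\theta'$ be given for it by induction, with $\theta'\ge1+\|(x',v',c')\|^2$.

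The function $\varphi(x')=\max(0,\inf\{x_n:(x',x_n)\in\Omega\})$ is finite and convex on $\Omega'$, hence continuous. Also, $x_n>\varphi(x')$ implies $(x',x_n)\in\Omega$. By (2), $\varphi(\Gamma')\le Ct^a$ on $\{t\ge\theta'\}$ for some $C>0$ and some integer $a\ge1$. Define

$$\Gamma=\big(\Gamma',\ x_n+tv_n+(1+c_n^2)t^{a+1}\big),\qquad\theta=\theta'+C+x_n^2+v_n^2+1.$$

For $t\ge\theta$ the last coordinate exceeds $Ct^a$, so $\Gamma\in\Omega$.

Now let $x\in\overline\Omega$ and $x+v\in\Omega$, and choose $c'$ by induction. For $0<t\le1$, convexity gives a ball in $\Omega$ about $x+tv$ whose radius is proportional to $t$. Hence, with $c_n=0$, the curve lies in $\Omega$ on some interval $(0,t_0]$. Increasing $c_n^2$ preserves this. On $[t_0,\infty)$ the function $\varphi(\Gamma')$ is continuous and $O(t^a)$, so a large $c_n$ puts the rest of the curve in $\Omega$. ∎

### B. The complement of a convex region

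**Theorem 6:** Let $\mathcal K\ne\mathbb R^n$ be convex and semialgebraic. Then $\mathcal D=\mathbb R^n\setminus\mathcal K$ is a polynomial image if and only if it is connected.

*Proof:* Only sufficiency needs a proof, and $\mathcal K$ may be assumed nonempty. Let $V$ be the recession cone of $\overline{\mathcal K}$. For any $e\notin V$, the set $\mathcal D$ contains all distant points of a conical neighborhood of $e$. Hence $\Gamma(x,v,t)=x+tv+t^2e$ satisfies (A).

Each $x\in\mathcal D$ has a separating vector $\nu\ne0$, for which $\{y:\nu\cdot(y-x)>0\}\subset\Omega$. This vector has nonpositive inner product with every element of $V$. If $V$ is not a subspace, fix $e\in(-V)\setminus V$. Then $\nu\cdot e\ge0$, and $v=\nu$ verifies (B).

If $V$ is a subspace, then $\nu\perp V$, and $\mathcal K$ lies within a bounded distance of $V$. The codimension of $V$ is at least 2, since otherwise $\mathcal D$ would be empty or disconnected. Fix a nonzero $e\perp V$. Given $x$, choose $v_0\perp V$, not parallel to $e$, with $\nu\cdot v_0>0$, and let $v=\lambda v_0$ with $\lambda$ large. For $0<t\le1$ the curve lies in the above half-space. For $t\ge1$ its distance from $V$ is at least $\lambda\operatorname{dist}(v_0,\mathbb Re)-\|x\|$, so it avoids $\overline{\mathcal K}$. Thus (B) holds. ∎

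### C. A region which is transversal at infinity

For a polynomial $g_i$ of degree $d_i$, let $\bar g_i(x,\mu)=\mu^{d_i}g_i(x/\mu)$, and let $\hat g_i(x)=\bar g_i(x,0)$ be its leading form. The index $i$ is *active* at $u$ if $\hat g_i(u)=0$.

**Definition 1:** The set $\mathcal D$ is *transversal at infinity* if there are $r_0$ and nonconstant polynomials $g_1,\dots,g_k$, with $k\ge0$, such that:

- for $\|x\|>r_0$, membership of $x$ in $\mathcal D$ depends only on the signs of the $g_i(x)$;
- at every real $u\ne0$, the gradients $\nabla\hat g_i(u)$ of the active forms are linearly independent.

Nothing is assumed about $\mathcal D$ inside the ball.

**Theorem 7:** Let $\mathcal D\subset\mathbb R^n$ be a semialgebraic set with nonempty interior which is transversal at infinity. Then $\mathcal D$ is a polynomial image if and only if:

(i) $\mathcal D$ is connected by analytic paths, and

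(ii) $\mathcal D_\infty$ is nonempty and connected.

The conditions remain sufficient if (i) is replaced by

(i′) $\Omega$ is connected and dense in $\mathcal D$.

Necessity follows from Theorem 1 and by taking images of segments. For sufficiency, assume $\mathcal D\ne\mathbb R^n$. Every point will be sent to infinity in one fixed direction, along a polynomial curve of bounded degree. A distant point may have to return through the bounded part of $\mathcal D$ several times on the way, so the curves are built on two scales. Some preparation is needed first.

*Good paths.* Fix a nonzero polynomial $G$ vanishing on the boundary of $\mathcal D$. Since $G$ is locally Lipschitz, each bounded subset of $\mathcal D$ admits a constant $C$ with

$$|G(x)|\le C\delta(x).\tag{4}$$

Call a continuous path $\phi$ in $\mathcal D$ *good* if it lies in $\Omega$ except at finitely many times $b$, near each of which it is analytic and satisfies $\delta(\phi(t))\ge c|t-b|^\kappa$ for some $c>0$ and some integer $\kappa\ge1$.

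On an analytic path ending in $\Omega\setminus\{G=0\}$, the function $G$ has finitely many zeros, all of finite order. Hence (i) and (4) imply that $\mathcal D\subset\overline\Omega$, and that any two points of $\Omega$ are joined by a good path. These two facts are evident under (i′), and no other use of (i) is made.

*Sectors.* Let $\Sigma\subset\{\pm1\}^k$ be the set of strict sign vectors taken by $(g_i)$ on $\mathcal D\cap\{\|x\|>r_0\}$. Let $K$ be the open cone of all $u\ne0$ at which the sign vector of $(\hat g_i)$ belongs to $\Sigma$. Its finitely many connected components are called *sectors*. Since $g_i(\rho u)=\rho^{d_i}\bar g_i(u,1/\rho)$,

$$\rho K'\subset\Omega\quad\text{for each compact }K'\subset K\text{ and all large }\rho.\tag{5}$$

Consider points $x_\nu\in\mathcal D$ with $\|x_\nu\|\to\infty$. Because $\mathcal D\subset\overline\Omega$, a subsequence satisfies $x_\nu/\|x_\nu\|\to u_*$ and $\sigma_ig_i(x_\nu)\ge0$ for all $i$, with one fixed $\sigma\in\Sigma$. Transversality gives a vector $v_*$ with

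$$\sigma_i\nabla\hat g_i(u_*)\cdot v_*>0\quad\text{for all }i\text{ active at }u_*.\tag{6}$$

Then $u_*+sv_*\in K$ for small $s>0$. Together with (5), this shows that $\mathcal D_\infty$ is the union of the projective images of the closed sectors.

By (ii), all the sectors can therefore be listed, with repetitions, as $K_0,\dots,K_m$, where $m\ge1$, so that

$$u_j\in\overline{K_j},\qquad\varepsilon_ju_j\in\overline{K_{j-1}},\qquad j=1,\dots,m,$$

for some unit vectors $u_j$ and signs $\varepsilon_j=\pm1$. Fix $e\in K_m$ at which the leading form of $G$ does not vanish. By (5), for a small $\eta_0>0$ the convex set

$$\mathcal C=\{Ae+y:\ A>1/\eta_0,\ \|y\|<\eta_0A\}$$

lies in $\Omega\cap K_m$. It is preserved by adding nonnegative multiples of $e$ and by dilations of ratio at least 1.

**Lemma 2:** For each $j\in\{1,\dots,m\}$ there are vectors $v_j,w_j$ with the following properties.

a) The point $u_j+sv_j+s^2w_j$ lies in $K_j$ for small $s>0$, and in $\varepsilon_jK_{j-1}$ for small $s<0$.

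b) For every $C$ there is $\eta>0$ such that
$$\mu^{-1}\big(u_j+(s+s')v_j+(s^2+s'^2)w_j+r\big)\in\Omega$$
whenever $ss'\ge0$, $0<|s+s'|\le\eta$ and $\|r\|,|\mu|\le C|s+s'|^3$, provided that $\mu$ has sign $+1$ when $s+s'>0$ and sign $\varepsilon_j$ when $s+s'<0$.

*Proof:* Drop the index from $u_j,v_j,w_j,\varepsilon_j$. Let $\sigma^+,\sigma^-$ be the sign vectors of $K_j,K_{j-1}$. The sign vector of $\varepsilon K_{j-1}$ is given by $\sigma_i'=\varepsilon^{d_i}\sigma_i^-$. If $i$ is not active at $u$, then $\sigma_i^+=\sigma_i'=\operatorname{sign}\hat g_i(u)$. Choose $v,w$ so that, for all active $i$,

$$\nabla\hat g_i(u)\cdot v=\tfrac12(\sigma_i^+-\sigma_i'),\qquad\nabla\hat g_i(u)\cdot w=M\sigma_i^+,$$

where $M$ exceeds the absolute values of all the numbers $h_i=v^T\nabla^2\hat g_i(u)v$.

Let $y$ be the vector in parentheses in b). For active $i$, Taylor's formula gives

$$\bar g_i(y,\mu)=\tfrac12(\sigma_i^+-\sigma_i')(s+s')+M\sigma_i^+(s^2+s'^2)+\tfrac12h_i(s+s')^2+O(|s+s'|^3).$$

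Here $\frac12(s+s')^2\le s^2+s'^2\le(s+s')^2$. Thus, for small $\eta$ and every $i$, the sign of $\bar g_i(y,\mu)$ is $\sigma_i^+$ if $s+s'>0$ and $\sigma_i'$ if $s+s'<0$. The sign vector of $(g_i(y/\mu))$ is accordingly $\sigma^+$ or $\sigma^-$, and $\|y/\mu\|>r_0$. This proves b).

With $s'=0$, $r=0$ and $\mu=0$, the same expansion gives the signs required in a). The active forms are part of a coordinate system at $u$, so each of the two sign vectors defines a connected subset of a small coordinate cube. These subsets meet $K_j$ and $\varepsilon K_{j-1}$ respectively, and are hence contained in them. ∎

The next lemma adds a prescribed behavior at infinity to the Weierstrass theorem.

**Lemma 3:** Let $T\ge1$, $\eta>0$, $\varepsilon=\pm1$, and $\ell(t)=u+v/t+w/t^2$ with $u\ne0$. Put

$$\mathcal H(t)=\{A\ell(t)+y:\ A\ge|t|^3,\ \|y\|\le A|t|^{-3}\}.$$

Let $\omega_0\ge0$ be a monic polynomial whose real zeros lie in $(-T,T)$. Let $\phi:[-3T,3T]\to\mathbb R^n$ be continuous, analytic near these zeros, and equal to $t^3\ell(t)$ on $[T,3T]$. There is a polynomial curve $p$ such that, for all large $N$ with $(-1)^N=\varepsilon$, the polynomial $\omega=(t/(2T))^N\omega_0$ and the polynomial curve $\beta=p+\omega\ell$ satisfy:

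a) $\|\beta-\phi\|\le\eta\,\omega_0$ on $[-T,T]$;

b) $|\omega|\ge|t|^3(1+\|p\|)$ for $|t|\ge3T$;

c) $\beta(t)\in\mathcal H(t)$ for $t\ge T$. If also $\phi=\varepsilon|t|^3\ell$ on $[-3T,-T]$, then $\beta(t)\in\varepsilon\mathcal H(t)$ for $t\le-T$.

*Proof:* Hermite interpolation gives $p_0$ such that $(\phi-p_0)/\omega_0$ is continuous. Approximating this quotient uniformly gives $p$ with $\|p-\phi\|\le\min(1,\eta\omega_0/2)$. On $[-T,T]$, the polynomial $(t/(2T))^N\ell(t)$ tends uniformly to zero, which proves a). Part b) follows from $|t|/(2T)\ge3/2$. For c), take $A=|t|^3+|\omega|$ when $|t|\le3T$, and $A=|\omega|$ otherwise. ∎

By a), $\beta-\phi$ vanishes at each real zero of $\omega_0$ to at least the order of that zero. By b), $\beta$ has the same leading term as $\omega u$.

*The small-scale curves.* Let $\ell_j(t)=u_j+v_j/t+w_j/t^2$. By Lemma 2 b), with $s=0$ and $s'=1/t$, there is $T$ such that the corresponding sets $\mathcal H(t)$ for $t\ge T$, and $\varepsilon_j\mathcal H(t)$ for $t\le-T$, lie in $\Omega$ for every $j$.

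Join $\varepsilon_jT^3\ell_j(-T)$ to $T^3\ell_j(T)$ by a good path $\phi_j$ on $[-T,T]$ which visits every component of $\Omega$. Extend it to $[-3T,3T]$ by the two formulas in Lemma 3. Take one exponent $\kappa$ for all these paths, and apply Lemma 3 with $\omega_0=\prod_b(t-b)^{2\kappa}$, where $b$ runs over the exceptional times of $\phi_j$. For small $\eta$, the resulting curve

$$\beta_j=p_j+\omega_j\ell_j$$

is within $\delta(\phi_j)/2$ of $\phi_j$ on $[-T,T]$. It is therefore a good path on all of $\mathbb R$, with the same exceptional times, and it visits every component of $\Omega$. Its degree $a_j=\deg\omega_j$ satisfies $(-1)^{a_j}=\varepsilon_j$. Each bounded interval admits a constant $C$ with

$$|\omega_j|\le C\,\delta(\beta_j).\tag{7}$$

List the curves $s\mapsto\beta_j(b+s)$, with $b$ exceptional, in the lexicographic order of $(j,b)$. Call them $\alpha_1,\dots,\alpha_L$, where $L$ may be zero. They satisfy

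$$\alpha_l(0)\in\mathcal D\setminus\Omega,\qquad\delta(\alpha_l(s))\ge c|s|^\kappa\quad\text{for small }|s|.\tag{8}$$

**Definition 2:** A polynomial curve $\gamma$ is *admissible* if $\gamma(0)=0$, its leading coefficient is a positive multiple of $e$, and there are *nodes* $0<z_1<\dots<z_L$ and speeds $\xi_l>0$ with

$$\gamma(t)\equiv\alpha_l\big(\xi_l(t-z_l)\big)\pmod{(t-z_l)^{\kappa+1}},\qquad l=1,\dots,L.\tag{9}$$

It *serves* $x\in\mathcal D$ if $x=\gamma(t_*)$ for some $t_*>0$, and $\gamma(t)\in\Omega$ for all $t>t_*$ other than the nodes. The polynomial $t\prod_l(t-z_l)^{\kappa+1}$ is denoted by $\zeta(t)$.

**Lemma 4:** There is $D$ such that every point of $\mathcal D$ is served by an admissible curve of degree at most $D$.

*Proof:* Otherwise there are points $x_\nu\in\mathcal D$ such that $x_\nu$ is served by no admissible curve of degree at most $\nu$. A contradiction is obtained by serving a subsequence with curves of one fixed degree.

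*Case 1: the sequence is unbounded.* Pass to a subsequence with $\rho=\|x_\nu\|\to\infty$, and take $u_*,\sigma,v_*$ as in (6). Choose $j_*$ such that $u_*+sv_*\in K_{j_*}$ for small $s>0$, and put $t_*=j_*+\frac12$. By Lemma 2 a) and the connectedness of the sectors, there is a continuous path $\phi:\mathbb R\to\mathbb R^n$ such that:

- $\phi=0$ near $0$, and $\phi=u_*+(t-t_*)v_*$ near $t_*$;
- $\phi=s^{a_j}(u_j+sv_j+s^2w_j)$ near $t=j$, where $s=t-j$ and $j=1,\dots,m$;
- $\phi(t)\in K$ for all $t>t_*$ other than $1,\dots,m$, and $\phi=t^3e$ for large $t$.

Apply Lemma 3, with a large value of its parameter $T$, to $\ell=e$ and to a high even power $\omega_0$ of $t(t-t_*)\prod_j(t-j)$. By the Łojasiewicz inequality, on bounded parts of $[t_*,\infty)$ this $\omega_0$ is at most a constant times $\operatorname{dist}(\phi,\mathbb R^n\setminus K)$. One obtains a polynomial curve $\chi$ which lies in $K$ for $t>t_*$, except at $1,\dots,m$. It agrees with $\phi$ modulo $t$, modulo $(t-t_*)^2$, and modulo each $(t-j)^{a_j+3}$. Its leading coefficient is a positive multiple of $e$, and its degree can be taken larger than $D_0=2+\sum_j(a_j+3)$.

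The small-scale curves are now inserted into $\rho\chi$. Choose $\lambda_j>0$ so that $\omega_j(\lambda_js)/\rho$ is monic in $s$. Then $\lambda_j\to\infty$, and

$$\omega_j(\lambda_js)/\rho\to s^{a_j},\qquad\beta_j(\lambda_js)/\rho\to s^{a_j}u_j$$

coefficientwise. Seek $\gamma=\rho(\chi+E)$, with $\deg E<D_0$, such that $\gamma(0)=0$, $\gamma(t_*)=x_\nu$, and

$$\gamma(t)=\beta_j(\tau)+\omega_j(\tau)\big(sv_j+s^2w_j+s^3r_j(t)\big),\qquad s=t-j,\quad\tau=\lambda_js,\tag{10}$$

for some polynomial curves $r_1,\dots,r_m$.

These conditions prescribe $E$ modulo the monic polynomials $t$, $t-t_*$ and $s^3\omega_j(\lambda_js)/\rho$. The moduli converge to pairwise coprime polynomials, and the prescribed remainders tend to zero. By the Chinese remainder theorem, $E$ exists for large $\nu$, and $E\to0$. The quotients $r_j$ converge as well, so $\|r_j\|\le C$ for $|s|\le1$, with $C\ge1$ independent of $\nu$. By (10), $\gamma$ is admissible, with nodes $j+b/\lambda_j$.

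Take $\eta\le\frac14$ from Lemma 2 b) for this $C$ and all $j$. Put $T'=\max(3T,2/\eta)$, where $T$ is the number used to construct the $\beta_j$. For large $\nu$, the times $t>t_*$ fall into four ranges.

1. *$|\tau|\le T'$.* Here $s\to0$ uniformly. By (7) and (10), $\gamma(t)$ is within $\delta(\beta_j(\tau))/2$ of $\beta_j(\tau)$. Hence it lies in $\Omega$, except at the nodes.

2. *$|\tau|\ge T'$ and $|s|\le\eta/2$.* Put $s'=1/\tau$, $\mu=1/\omega_j(\tau)$ and $r=s^3r_j(t)+p_j(\tau)/\omega_j(\tau)$. Then (10) is exactly the expression in Lemma 2 b). The numbers $s$ and $s'$ have the same sign, $\mu$ has the required sign, and Lemma 3 b) gives the required bounds. Hence $\gamma(t)\in\Omega$.

3. *A short fixed interval to the right of $t_*$.* The function $\sigma_i\bar g_i(\chi+E,1/\rho)$ is nonnegative at $t_*$, and it converges in $C^1$ to $\sigma_i\hat g_i(\chi)$. By (6), this limit either is positive at $t_*$ or has a positive derivative there. Hence $\sigma_ig_i(\gamma)>0$ on the interval, and also $\|\gamma\|>r_0$. Thus $\gamma(t)\in\Omega$.

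4. *The remaining times.* Beyond a fixed time, $\chi+E\in\mathcal C$, since $E\to0$ and $\deg E<\deg\chi$. Before that time, $\chi+E$ lies in a fixed compact subset of $K$, and (5) applies.

Therefore $\gamma$ serves $x_\nu$, and its degree is that of $\chi$.

*Case 2: the sequence is bounded.* Apply Theorem 2 to the intersection of $\Omega$ with a large open ball. This gives curves $\psi_\nu$ of bounded degree with $\psi_\nu(0)=x_\nu$ and $\delta(\psi_\nu(s))\ge Ms^{\kappa'}$ on $[0,1]$. They are uniformly bounded on $[0,1]$, so a subsequence converges coefficientwise to a curve $\psi$ obeying the same inequality.

Apply the construction of Case 1 to points on a ray in $K_0$, with $j_*=0$. It gives an admissible curve $\gamma^0$ which lies in $\Omega$ for $t>\frac12$, except at its nodes. By range 1, $\gamma^0$ visits every component of $\Omega$ after time $\frac12$. Choose $t_*>\frac12$ at which $\gamma^0$ lies in the component containing $\psi((0,1])$.

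Modify $\gamma^0$ continuously in a small neighborhood of $t_*$, so that it equals $\psi(t-t_*)$ near $t_*$ and stays in that component on the right half of the neighborhood. Modify its tail inside $\mathcal C$ so that it becomes $t^3e$. Apply Lemma 3 with $\ell=e$, a small $\eta$, and a high even power $\omega_0$ of $(t-t_*)\zeta(t)$. The result is an admissible curve $\gamma$ of degree larger than $\deg\zeta+\kappa'$. It lies in $\Omega$ for $t>t_*$, except at the nodes, and it agrees with $\psi(t-t_*)$ modulo $(t-t_*)^{\kappa'+1}$.

Let $E_\nu$ be the multiple of $\zeta$, of degree at most $\deg\zeta+\kappa'$, which agrees with $(\psi_\nu-\psi)(t-t_*)$ modulo $(t-t_*)^{\kappa'+1}$. Then $E_\nu\to0$, and $\gamma+E_\nu$ is admissible. This curve differs from $\psi_\nu(t-t_*)$ by $O(|t-t_*|^{\kappa'+1})$, uniformly in $\nu$. Hence it passes through $x_\nu$ and lies in $\Omega$ on a fixed interval to the right of $t_*$. By (8) and (9), it also lies in $\Omega$ on fixed punctured neighborhoods of the nodes. For large $\nu$, the remaining times $t>t_*$ are covered by compactness and by $\mathcal C$. Thus $\gamma+E_\nu$ serves $x_\nu$. ∎

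*Proof of Theorem 7:* The degrees in Lemma 4 are first made equal. If $\gamma$ serves $x$ at time $t_*$, add to it

$$\eta\,(t-t_*)^j\,\zeta(t)\,G(\gamma(t))^2\,e.$$

The choice of $e$ ensures that $G\circ\gamma\not\equiv0$. Hence $j\ge1$ can be chosen to give this term the degree $D'=1+\deg\zeta+D(1+2\deg G)$. The sum is admissible. For small $\eta>0$ it still serves $x$: use (4) on a bounded interval, and beyond that interval note that a nonnegative multiple of $e$ is being added to a point of $\mathcal C$.

The admissible curves of degree $D'$ are exactly the curves

$$R(t)+\zeta(t)\big(A\,t^{D'-\deg\zeta}e+q(t)\big),\qquad A>0,\quad\deg q<D'-\deg\zeta,$$

where $R$ is the Hermite interpolant of the conditions (9) and $\gamma(0)=0$. The coefficients of $R$ are polynomials in the nodes and speeds, divided by a power of the product of the differences of $0,z_1,\dots,z_L$.

The polynomial $(ab-1)^2+a^2$ has range $(0,\infty)$. Write each of $z_1$, $z_{l+1}-z_l$, $\xi_l$ and $A$ in this form, with its own free variables. The admissible curves of degree $D'$ then form a family $\gamma_c$, indexed by all $c$ in a Euclidean space. Their coefficients are rational in $c$, with a common denominator $\Delta(c)$ which is everywhere positive. Since $\gamma_c$ has no constant term,

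$$\Gamma(c,s,t)=\gamma_c\big(\Delta(c)(s+t)\big)$$

is a polynomial map. Theorem 3 is now applied with the parameter $(c,s)$.

Let $B(c)$ be the sum of the norms of the nonleading coefficients of $\gamma_c$. Then $\gamma_c(t)\in\mathcal C$ for $t\ge1+(1+B(c))/(\eta_0A)$. This gives (A) with a continuous semialgebraic threshold.

For (B), let $\gamma_c$ serve $x$ at time $t_*$, and take $s=t_*/\Delta(c)$. At a time later than $t_*$ which is not a node, the curve lies in the open set $\Omega$. At a node, all curves with nearby parameters satisfy (9) with their own nearby nodes and speeds, and with uniformly bounded quotients. By (8), they stay in $\mathcal D$ at all nearby times. Hence (B) holds, and $\mathcal D$ is a polynomial image. ∎

The theorem takes a purely topological form for the regions considered in [1], when their data are generic.

**Corollary 1:** Fix the degrees of $g_1,\dots,g_k,q_1,\dots,q_k$. For all coefficients outside a proper algebraic subset, the region

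$$\mathcal D=\{x:\ q_i(x)\ne0,\ g_i(x)/q_i(x)\ge0,\ i=1,\dots,k\}$$

is a polynomial image of $\mathbb R^{n+1}$ if and only if $\mathcal D$ is connected and $\mathcal D_\infty$ is nonempty and connected.

*Proof:* By Bertini's theorem, generic hypersurfaces are smooth and, together with the hyperplane at infinity, cross transversally. Hence $\mathcal D$ is transversal at infinity and is an $n$-dimensional manifold with corners. If it is connected, (i′) holds. Theorems 7 and 4 complete the proof. ∎

**Remark 1:** Transversality cannot be omitted from Theorem 7. The strip $\{|x_2|\le1\}\subset\mathbb R^2$ satisfies (i) and (ii), but by Theorem 5 it is not a polynomial image.

**Remark 2:** The number $n+1$ cannot be lowered in general. For $n\ge2$, the set $\{\|x\|>1\}$ is a polynomial image by Theorem 6. Suppose that it equals $P(\mathbb R^n)$. The unit sphere then lies in the set of points over which $P$ is not proper. By Jelonek's theorem [16], that set is semialgebraic, has dimension less than $n$, and is a union of nonconstant polynomial curves. Near a generic point of the sphere it coincides with the sphere. The sphere would therefore contain a nonconstant polynomial curve, which is impossible.

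## V. ILLUSTRATIVE EXAMPLES

**Example 1:** In Example 3 of [1], the polynomial $f=x_1^2+(x_1x_2-1)^2$ is minimized subject to $x_1x_2\ge2$. By symmetry, it suffices to consider the convex component with $x_1>0$. This is a polynomial image of $\mathbb R^3$ by Theorems 5 and 4. An explicit map is

$$P(y)=\big(\|a\|^2,\ 2\|b\|^2\big),\qquad a=(1+y_1y_2,\ y_1),\quad b=(y_2,\ 1)+y_3a.$$

Indeed, $\det(a,b)=1$ gives $x_1x_2=2+2(a\cdot b)^2$. Moreover, $\|a\|^2$ takes all positive values, and $a\cdot b$ takes all real values as $y_3$ varies. After the substitution,

$$f(P(y))-1=\|a\|^4+4(a\cdot b)^2+4(a\cdot b)^4.$$

The unattained infimum 1 is thus certified by a plain SOS identity, with no perturbation parameter.

**Example 2:** Consider the two regions

$$x_1x_2(x_1+x_2)+1\ge0,\qquad(x_1^2-4x_2^2)(4x_1^2-x_2^2)+1\ge0.$$

Both are transversal at infinity and have dense, star-shaped interiors. The first has three separate unbounded ends, but its points at infinity fill $\mathbb{RP}^1$. It is therefore a polynomial image of $\mathbb R^3$. It remains one after the removal of any bounded semialgebraic obstacles which leave its interior connected and dense. The points at infinity of the second region form two disjoint arcs, so it is not a polynomial image.

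**Example 3:** If the matrices $A_1,\dots,A_k$ have a common quadratic Lyapunov function, then

$$\{X\succ0:\ A_i^TX+XA_i\prec0,\ i=1,\dots,k\}$$

is a nonempty open convex cone. By Theorem 5, all these Lyapunov matrices, and no other matrices, are the values of one polynomial map in free parameters.

## VI. CONCLUSIONS

A polynomial exact penalty has been used to determine when a region can be parametrized by a polynomial map in free variables. For semialgebraic regions with nonempty interior which are transversal at infinity, the two known necessary conditions, analytic path connectedness and a nonempty connected set of points at infinity, are also sufficient. Convex regions and their complements have been classified without a transversality assumption. One variable more than the dimension suffices for every polynomial image.

The proofs give no bound on the degree of the substitution, which may also create new local minima. Gamboa's problem is not settled here for sets outside these three classes.
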